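# SymmPI on One Orbit: A Short Proof of Coverage for Data with Group Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetries of a data distribution can be turned into prediction sets with finite-sample coverage. For their method SymmPI, Dobriban and Yu showed that the randomized set has exact coverage, and that the deterministic set over-covers by at most the probability of a tie. Their proof follows Hoeffding's, and averages over the group separately for the two claims. This note proves the whole theorem with one reduction. On a single orbit the threshold is a constant, and the theorem becomes the pair of inequalities satisfied by every quantile. The proof allows arbitrary measurable spaces, ties, and the levels zero and one. The reduction is classical, so the gain is in the number of steps and not in a new mechanism. A converse shows that the two symmetry properties used in the proof are implied by its conclusion.

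## 1 Introduction

A prediction set should contain the unobserved part of a dataset with a prescribed probability. Conformal prediction achieves this for exchangeable data (Vovk et al., 2005). The SymmPI method of Dobriban and Yu (2023) achieves it for data that are invariant under any compact group, observed through any function, and processed by any distributionally equivariant map.

Their main result, Theorem 4.2, is a chain of three relations: exact coverage for a randomized set, followed by lower and upper bounds for a deterministic set. Their proof takes these in turn. It computes a probability over the group and transfers it to the data, then uses an inclusion of sets, and then makes a second computation and a second transfer. Here the chain is treated as a single statement. The contributions are as follows.

1. **A short proof of the full theorem.** Every term of the chain is an expectation, so it is enough to consider data spread uniformly over one orbit. There the method knows the true distribution of its score, and the chain restates the inequalities $F(t-)\le 1-\alpha\le F(t)$ for the quantile $t$. The proof, in Section 6.1, has two paragraphs and one display, and uses no lemma of Dobriban and Yu.

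2. **Distribution shift.** Their bound under distribution shift follows in three more sentences, with an error term no larger than theirs.

3. **A converse.** The proof uses two facts about symmetry: a random transformation preserves the law of the processed data, and it preserves the reference distribution of the score. For an arbitrary distribution on the group, these two facts are equivalent to the conclusion holding for all test functions and levels.

The simplification is modest, since the known proof is already short. I know of no shorter proof of the full three-part statement. However, the argument rests on the same facts as Hoeffding's (1952), and for the lower bound alone it is no shorter than the direct proof in Hemerik and Goeman (2018). I do not have a proof that uses fewer facts, and the converse indicates why one should not be expected.

Section 2 gives the background and Section 3 discusses earlier proofs. The results are stated in Section 4, discussed in Section 5, and proved in Section 6.

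**Notation.** Equality in law is written $=_d$. The indicator of a set $A$ is $1_A$. For random variables $X,Y$, let $\mathrm{TV}(X,Y)=\sup_B|P(X\in B)-P(Y\in B)|$. All given sets and maps are measurable, and $\inf\emptyset=\infty$.

## 2 Preliminaries

### 2.1 Group Theoretic Background

Let $\mathcal G$ be a compact Hausdorff group with Haar probability measure $U$, and let $G\sim U$. The only property of $U$ needed is right invariance:

$$Gg\sim U\qquad\text{for every } g\in\mathcal G. \tag{1}$$

This holds because Haar measure on a compact group is invariant on both sides (Folland, 2016, Chapter 2).

Property (1), and hence everything below, also holds for any measurable group with a left-invariant probability measure $U$. Indeed, for independent $G,H\sim U$, both $H^{-1}G$ and its inverse $G^{-1}H$ have law $U$. So inversion preserves $U$, and $Gg=(g^{-1}G^{-1})^{-1}\sim U$.

The group acts on two measurable spaces $\mathcal Z$ and $\tilde{\mathcal Z}$. Both actions are jointly measurable and are written by juxtaposition. The spaces need no topology.

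### 2.2 Distributional Equivariance and Invariance

The complete dataset is a random element $Z$ of $\mathcal Z$. Throughout, $Z$, $G$ and $U'\sim\mathrm{Unif}[0,1]$ are independent.

**Definition 2.1** (Dobriban and Yu, 2023). The dataset $Z$ is *distributionally invariant* if $Z=_dGZ$. A map $V:\mathcal Z\to\tilde{\mathcal Z}$ is *distributionally equivariant* if $V(GZ)=_dGV(Z)$.

Dobriban and Yu impose equivariance over a class of laws containing that of $Z$. Only the law of $Z$ matters here. The processed data are denoted by $W=V(Z)$.

## 3 Related Works

SymmPI inverts a randomization test, as conformal prediction inverts a permutation test; see Tibshirani et al. (2026) for an account of the latter connection. Hemerik and Goeman (2018) distinguish two ways to prove that such tests are valid.

The *direct* proof is due to Hoeffding (1952); see also Lehmann and Romano (2005, Theorem 15.2.1). It transforms the data at random, observes that the threshold does not move, and averages. Dobriban and Yu (2023, Section 9.1) apply it twice.

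The *conditional* proof first identifies the law of the data given their orbit. Hemerik and Goeman (2018) give it for finite groups, and Chiu et al. (2024) give a version for compact groups using maximal invariants. Barber and Tibshirani (2025) develop a general conditional view of conformal methods. The proof below needs no conditional law and no space of orbits.

Working one orbit at a time goes back to Lehmann and Stein (1949). The closest statement to the reduction used here is Theorem 1 of Koning (2023). For continuous actions on second countable, locally compact spaces, it says that an e-value is valid, or exact, precisely when it is so under the uniform law on each orbit. This note applies the same idea to the whole coverage chain, including its error term, and justifies it directly.

Among recent extensions of SymmPI, Min et al. (2026, proof of Theorem 4) carry lower and upper bounds through one averaging step by means of weighted ranks. Shen and Yu (2026) handle distribution shift by comparison with randomly transformed data, as Corollary 4.3 does.

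The converse is related to forecast calibration. A forecast that equals the conditional law of the outcome given the forecast produces a uniform randomized rank for every real-valued summary (Allen et al., 2023, Theorem 1). For binary outcomes, Gneiting and Ranjan (2013) prove the reverse implication. Southworth et al. (2009) show that tests can fail when the permutations used do not form a group. I am not aware of an earlier statement of Proposition 4.4.

## 4 SymmPI on One Orbit

### 4.1 Constructing Prediction Regions

Fix $\alpha\in[0,1]$, a test function $\psi:\tilde{\mathcal Z}\to\mathbb R$, and an observation function $\mathrm{obs}:\mathcal Z\to\mathcal O$. For $w\in\tilde{\mathcal Z}$ and $x\in[-\infty,\infty]$, put

$$F_w(x)=U\{g:\psi(gw)\le x\},\qquad F^-_w(x)=U\{g:\psi(gw)<x\},\qquad F'_w=F_w-F^-_w .$$

Thus $F_w$ is the c.d.f. of $\psi(Gw)$, and $F'_w$ gives its jumps. The threshold and the tie-breaking probability are

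$$t_w=\inf\{x\in\mathbb R:F_w(x)\ge1-\alpha\},\qquad \Delta_w=\frac{1-\alpha-F^-_w(t_w)}{F'_w(t_w)},$$

with $\Delta_w=0$ if $F'_w(t_w)=0$. Both depend on $w$ only through $F_w$.

These quantities are measurable. The maps $F$ and $F^-$ are jointly measurable in $(w,x)$ by Fubini's theorem, and $\{w:t_w\le x\}=\{w:F_w(x)\ge1-\alpha\}$ for real $x$.

**Definition 4.1** (SymmPI prediction sets; Dobriban and Yu, 2023). The deterministic set is

$$T(z_{\rm obs})=\{z:\ \mathrm{obs}(z)=z_{\rm obs},\ \psi(V(z))\le t_{V(z)}\}.$$

The randomized set $T_r(z_{\rm obs})$ is the same, except that a point with $\psi(V(z))=t_{V(z)}$ is kept only if $U'<\Delta_{V(z)}$.

### 4.2 Theoretical Properties

#### 4.2.1 Coverage Guarantee

Write $Z_{\rm obs}=\mathrm{obs}(Z)$. The following is the main theorem of Dobriban and Yu. It is proved in Section 6.1.

**Theorem 4.2** (Coverage under distributional invariance). *If $Z$ is distributionally invariant and $V$ is distributionally equivariant, then*

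$$1-\alpha=P\big(Z\in T_r(Z_{\rm obs})\big)\le P\big(Z\in T(Z_{\rm obs})\big)\le1-\alpha+\mathbb E\big[F'_W(t_W)\big]. \tag{2}$$

#### 4.2.2 Extension: Distribution Shift

The hypotheses of Theorem 4.2 serve only to replace $W$ by $GW$. Without them, the replacement costs a total variation distance. Let $\nu(w)=\psi(w)-t_w$ and $\varepsilon=\mathrm{TV}(\nu(W),\nu(GW))$. The next result is proved in Section 6.2.

**Corollary 4.3** (Coverage under distribution shift). *For arbitrary $Z$ and $V$,*

$$-\varepsilon\le P\big(Z\in T(Z_{\rm obs})\big)-(1-\alpha)\le\varepsilon+\mathbb E\big[F'_W(t_W)\big].$$

By convexity, $\varepsilon\le\int\mathrm{TV}(\nu(W),\nu(gW))\,dU(g)$. Since $\nu(gw)=\psi(gw)-t_w$, the integrand depends on $g$ only through the function $\psi(g\,\cdot)$. The integral is therefore the error term in Theorem 4.4 of Dobriban and Yu, who average over one representative for each such function. Hence the corollary implies that theorem.

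#### 4.2.3 Extension: A Converse

In this subsection, let $Z$ and $V$ be arbitrary, and let $G$ have an arbitrary law $\Gamma$ on $\mathcal G$. Use $\Gamma$ in place of $U$ throughout Section 4.1. The next result is proved in Section 6.3, and is not needed for Theorem 4.2.

**Proposition 4.4** (Characterizing exact coverage). *The following are equivalent.*

- *(a) The chain (2) holds for every $\psi$ and every $\alpha\in[0,1]$.*
- *(b) The equality in (2) holds for every $\psi$ with values in $\{0,1,2\}$ and every $\alpha\in(0,1)$.*
- *(c) $W=_dGW$, and for every $\psi$, $F_{GW}=F_W$ almost surely.*

In particular, take $\Gamma=U$ and let $Z$ be invariant. Then distributional equivariance of $V$ is necessary, as well as sufficient, for exact coverage with all test functions and levels.

### 4.3 Examples

**Setting (a): Exchangeable data.** Let the symmetric group permute the coordinates of $\mathbb R^{n+1}$, let $\psi(w)=w_{n+1}$, and let $\alpha<1$. If $w$ has distinct coordinates, then $\psi(Gw)$ is uniform on $n+1$ values, so $F'_w(t_w)=1/(n+1)$. For exchangeable scores without ties, (2) gives the usual conformal bounds $1-\alpha$ and $1-\alpha+1/(n+1)$.

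**Setting (b): Non-uniform shifts.** Let $W$ be uniform on $\{0,1,2\}$, and let $G$ add $0$ or $1$ modulo $3$ with equal probability. Then $W=_dGW$. For $\psi(w)=2-w$ and $\alpha=1/2$, the thresholds are $(t_0,t_1,t_2)=(1,0,0)$. Only $w=2$ is covered, so the coverage is $1/3$. Thus the second condition in Proposition 4.4(c) cannot be dropped.

## 5 Conclusion and Discussion

The coverage theorem for SymmPI is an average, over orbits, of the two inequalities satisfied by a quantile. Making the reduction first removes the need to treat its three relations separately. Proposition 4.4 is not a lower bound on the length of a proof. It does show that no weaker symmetry condition can give the same conclusion for all test functions and levels.

## 6 Proofs

### 6.1 Proof of Theorem 4.2

The true data always satisfy the observation constraint, so every term of (2) is the expectation of a bounded function of $(W,U')$. By hypothesis $W=_dV(GZ)=_dGW$, and $W,G,U'$ are independent. By Fubini's theorem, it therefore suffices to prove (2) with $Gw$ in place of $W$, for each fixed $w$.

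By (1), $F_{gw}=F_w$ for every $g$. So $F_{Gw},t_{Gw},\Delta_{Gw}$ are not random; call them $F,t,\Delta$. The score $\psi(Gw)$ has c.d.f. $F$. Since $F<1-\alpha$ to the left of $t$ and $F\ge1-\alpha$ to its right, we have $F^-(t)\le1-\alpha\le F(t)$. This includes infinite $t$, as $F^-(-\infty)=0$ and $F(\infty)=1$. Hence $\Delta\in[0,1]$, and (2) reads

$$1-\alpha=F^-(t)+\Delta F'(t)\le F(t)\le1-\alpha+F'(t).$$

The two inequalities are the two just shown. The equality is the definition of $\Delta$ if $F'(t)>0$, and follows from $F^-(t)\le1-\alpha\le F(t)$ if $F'(t)=0$. ∎

### 6.2 Proof of Corollary 4.3

The second paragraph of Section 6.1 assumes nothing about $Z$ or $V$. Integrating its conclusion over the law of $W$ gives

$$0\le P\big(\nu(GW)\le0\big)-(1-\alpha)\le\mathbb E\big[F'_W(t_W)\big].$$

The coverage equals $P(\nu(W)\le0)$, which is within $\varepsilon$ of $P(\nu(GW)\le0)$. ∎

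### 6.3 Proof of Proposition 4.4

Assume (c). The condition $F_{gw}=F_w$ can be checked at rational points, so it is measurable in $(g,w)$. By Fubini's theorem, for almost every $w$ it holds for $\Gamma$-almost every $g$. The argument of Section 6.1 applies to each such $w$ and gives (a). Clearly (a) implies (b).

Now assume (b), and write $W^*=GW$.

**Step 1: The randomized rank is uniform.** For $\psi$ with values in $\{0,1,2\}$, let

$$a=F^-_W(\psi(W)),\qquad b=F_W(\psi(W)),\qquad R=a+U'(b-a).$$

The variable $R$ is the usual distributional transform (see Rüschendorf, 2009). Put $\beta=1-\alpha\in(0,1)$.

- If $\beta<a$, then $t_W<\psi(W)$.
- If $\beta>b$, then $t_W>\psi(W)$.
- If $a<\beta<b$, then $t_W=\psi(W)$ and $\Delta_W=(\beta-a)/(b-a)$.

In each case, $Z\in T_r(Z_{\rm obs})$ exactly when $R<\beta$. The remaining event $\beta\in\{a,b\}$ is null for all but countably many $\beta$. So (b) makes $R$ uniform on $[0,1]$, and its first two moments give

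$$\mathbb E[a+b]=1,\qquad\mathbb E[a^2+ab+b^2]=1. \tag{3}$$

**Step 2: The pair $(W,W^*)$ is exchangeable.** The first identity in (3) says that

$$P\big(\psi(W^*)<\psi(W)\big)=P\big(\psi(W^*)>\psi(W)\big).$$

Define $D(A,B)=P(W\in A,W^*\in B)-P(W\in B,W^*\in A)$, and let $A,B,C$ partition $\tilde{\mathcal Z}$. Giving $\psi$ the values $0,1,2$ on these sets, and then the values $0,0,1$, yields

$$D(A,B)+D(A,C)+D(B,C)=0,\qquad D(A,C)+D(B,C)=0.$$

So $D$ vanishes on disjoint pairs of sets, and it plainly vanishes on equal pairs. A biadditive set function with these two properties is zero, as one sees by splitting any $A,B$ into the pieces $A\setminus B$, $A\cap B$ and $B\setminus A$. Hence $(W,W^*)=_d(W^*,W)$, and in particular $W=_dW^*$.

**Step 3: The reference distribution is preserved.** For bounded $f,h$, let $Kf(w)=\mathbb Ef(Gw)$ and $\langle f,h\rangle=\mathbb E[f(W)h(W)]$. By Step 2, $\langle f,Kh\rangle=\langle Kf,h\rangle$.

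Take $\psi=1-1_A$ and $p=K1_A(W)$. Then $(a,b)=(0,p)$ if $W\in A$, and $(a,b)=(p,1)$ otherwise. Subtracting the identities in (3) gives $\mathbb E[p^2-p\,1_A(W)]=0$. Thus the symmetric biadditive function

$$L(A,B)=\langle1_A,K1_B\rangle-\langle K1_A,K1_B\rangle=\langle1_A,(K-K^2)1_B\rangle$$

vanishes on equal pairs. Expanding $L(A\cup B,A\cup B)$ shows that it vanishes on disjoint pairs, so it is zero as in Step 2.

Since $A$ is arbitrary, $h=K1_B$ satisfies $Kh(W)=h(W)$ almost surely. The last step is the standard one for a symmetric idempotent Markov operator (compare Bahadur, 1955):

$$\mathbb E\big[(h(W^*)-h(W))^2\big]=2\langle h,h\rangle-2\langle h,Kh\rangle=0.$$

For an arbitrary test function $\psi$, take $B=\{\psi\le x\}$, so that $h(w)=F_w(x)$. Letting $x$ range over the rationals and using right continuity gives $F_{W^*}=F_W$ almost surely. This proves (c). ∎
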